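\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathsf R}
\newcommand{\M}{\mathsf M}
\newcommand{\Tr}{\mathrm T}
\DeclareMathOperator{\adj}{adj}

\title{On computing the determinant over a ring\\ by online multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the following theorem of Villard. Let $\R$ be a commutative ring with unit over which
$n\times n$ matrices can be multiplied by straight-line programs with $O(n^\omega)$ ring operations, where
$\omega>2$. Then the characteristic polynomial and the determinant of an $n\times n$ matrix over~$\R$ can also be
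computed with $O(n^\omega)$ ring operations, without divisions or zero tests.

As in Villard's proof, a block Krylov sequence is repeatedly doubled in length while its block size is halved.
We show that one substitution turns a doubling into an identity $fg=h$ between univariate power series in which,
in every degree, two of the three coefficients are known. A doubling is therefore a single online product.
The proof needs no block Hankel system, no Newton iteration and no realization theory, and the only algorithm
it quotes is fast polynomial multiplication.
\end{abstract}

\section{Introduction}\label{sec:intro}

Over a field, the determinant~\cite{BuHo74} and the characteristic polynomial~\cite{NePe21} of an $n\times n$
matrix cost $O(n^\omega)$ operations, for any exponent $\omega>2$ achieved by a matrix multiplication algorithm.
These methods select pivots and divide by them, so they do not carry over to a general commutative ring.

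The classical methods that do apply to rings, those of Berkowitz~\cite{Ber84} and Chistov~\cite{Chi85} and
Strassen's elimination of divisions~\cite{Str73}, are slower by a factor of about~$n$. Kaltofen~\cite{Kal92}
lowered the exponent to $\omega/2+2$ by eliminating the divisions from a Krylov method. Kaltofen and
Villard~\cite{KaVi05} reached about $2.7$ with the block projections of Coppersmith~\cite{Cop94}.

The bound $O(n^\omega)$ was recently proven for all commutative rings by Villard~\cite{Vil26}. A note in his paper
reports an independent construction, obtained by Giesbrecht with ChatGPT Astra, which has the same cost up to
logarithmic factors. We know the latter only through that note. Both constructions rely on a fast solver for block
Hankel systems over power series, based on lifting in the first case and on Newton iteration for generators of the
inverse in the second.

\subsection{Our result}\label{subsec:result}

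We give a simpler proof of \cite[Theorem~5.1]{Vil26}, under the same hypotheses and with the same bound.
For a commutative ring $\R$ with unit and a black box for matrix multiplication of exponent $\omega>2$,
Algorithm~\ref{alg:charpoly} is a division-free straight-line program that computes the characteristic polynomial
in $O(n^\omega)$ operations (Theorem~\ref{thm:main}).

The overall scheme is Villard's. We take from~\cite{Vil26} the levels with block sizes $n,n/2,\ldots,1$, the nested
projections, and the idea that the terms of the sequence, having low degree in the homotopy variable, can be
recovered exactly from truncated computations. The homotopy $N+tA$, and the way the answer is read from it, are those
of the construction reported by Giesbrecht.

What is new is the passage from one level to the next. In~\cite{Vil26} one shows that a block Hankel matrix is
invertible, deduces a generating polynomial through the controllability and observability matrices, computes it by
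lifting in one variable, and inverts it by Newton iteration in the other. Its determinant is identified through a
block companion linearization. Here, {\em the generating polynomial and the new terms are produced together, by one
triangular recurrence in one variable} (Algorithm~\ref{alg:transition}). We only have to know that a generating
polynomial exists: the recurrence itself shows that it is determined by the data. At the last level this identifies
it with a determinant, by the adjugate formula.

The recurrence is evaluated by online, or relaxed, multiplication. This technique goes back to Fischer and
Stockmeyer~\cite{FiSt74}, and its use for solving equations in power series was developed by van der
Hoeven~\cite{Hoe02} (see also~\cite{LeSc16}). We include the short proof of what we need.

\subsection{Block Krylov sequences and denominators}\label{subsec:krylov}

Let $n=md$, let $L\in\R[t]^{n\times n}$, and let $X,Y\in\R^{n\times m}$. The block Krylov sequence
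of~\cite{Cop94,KaVi05} and its generating series are
\begin{equation}\label{eq:G}
H_k=X^\Tr L^kY\in\R[t]^{m\times m},\qquad G=\sum_{k\ge0}H_kz^k=X^\Tr(I-zL)^{-1}Y .
\end{equation}
We call {\em denominator} a matrix polynomial $Q=I+Q_1z+\cdots+Q_dz^d$, with $Q_i\in\R[[t]]^{m\times m}$, such that
\begin{equation}\label{eq:denom}
GQ \text{ is a polynomial in $z$ of degree less than } d .
\end{equation}
Denominators are the reversals of the monic generating polynomials of degree $d$ in~\cite{Vil26}.

\subsection{Overview of the algorithm}\label{subsec:overview}

Let $A\in\R^{n\times n}$ with $n$ a power of two, and let $L=N+tA$, where $N$ is the nilpotent shift matrix.
To each {\em level} $m=n,n/2,\ldots,1$ we attach $d=n/m$ and two projections $X_m,Y_m$, with $X_n=Y_n=I$.
We write $H_k^{(m)}$ for the terms~\eqref{eq:G} at level~$m$, or $H_k$ when $m$ is fixed.

\begin{algo}{\em Characteristic polynomial}\label{alg:charpoly}\\
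{\em Input:} $A\in\R^{n\times n}$, with $n$ a power of two\\
{\em Output:} $\det(\lambda I-A)$
\begin{enumerate}
\item $H^{(n)}_0\leftarrow I$, \ $H^{(n)}_1\leftarrow N+tA$
\item For $m=n,n/2,\ldots,1$, and $d=n/m$:
  \begin{enumerate}
  \item from $H^{(m)}_0,\ldots,H^{(m)}_{2d-1}$, obtain $H^{(m)}_{2d},\ldots,H^{(m)}_{4d-1}$ and $Q\bmod t^{4d}$
        \hfill{\em $\triangleright$ Algorithm~\ref{alg:transition}}
  \item if $m>1$, read $H^{(m/2)}_k$ as a submatrix of $H^{(m)}_k$, for $k<4d$
        \hfill{\em $\triangleright$ Lemma~\ref{lem:proj}}
  \end{enumerate}
\item Return $\sum_{k=0}^n a_k\lambda^{n-k}$, where $a_k$ is the coefficient of $t^kz^k$ in the last $Q$.
\end{enumerate}
\end{algo}

All the arithmetic takes place in Step~2(a), which rests on two facts.
\begin{description}
\item{\em (i) Two coefficients out of three (Section~\ref{sec:online}).}
Let $fg=h$ be an identity between series with constant term~$1$. If two of the coefficients $f_p,g_p,h_p$ are known
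for each~$p$, then the missing ones can be found in quasi-linear time, even if the position of the unknown changes
with~$p$.
\item{\em (ii) Reduction to one variable (Section~\ref{sec:transition}).}
After truncating $G$ and setting $t=z^{4d}$, relation~\eqref{eq:denom} becomes such an identity, of length~$16d^2$.
The unknown is, periodically, a coefficient of the numerator, of the denominator, and of a new term of the sequence.
\end{description}
Level $m$ thus costs $m^\omega d^2=n^\omega/d^{\,\omega-2}$ up to factors logarithmic in~$d$, and these costs add up to
$O(n^\omega)$ when $\omega>2$.

\subsection{Outline}

Section~\ref{sec:online} treats online multiplication over an arbitrary ring. Section~\ref{sec:homotopy} defines
the projections and shows that denominators exist. Section~\ref{sec:transition} gives the recurrence, and
Section~\ref{sec:main} concludes.

\subsection{Preliminaries}\label{subsec:prelim}

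Throughout, $\R$ is a commutative ring with unit. The cost of an algorithm is its number of additions, subtractions
and multiplications in~$\R$. We are given straight-line programs that multiply two $m\times m$ matrices over~$\R$ at
cost $O(m^\omega)$, with $\omega\ge2$. Any operation in the ring $\R^{m\times m}$ therefore costs $O(m^\omega)$.

We use the theorem of Cantor and Kaltofen~\cite{CaKa91}: over any ring~$\mathcal S$, commutative or not, two
polynomials of degree less than $b$ can be multiplied by a straight-line program with $O(\M(b))$ additions,
subtractions and multiplications in~$\mathcal S$. Here $\M(b)=b\log(2b)\log\log(4b)$, with logarithms in base~$2$,
and the implied constant does not depend on~$\mathcal S$. Note that $\M(b)/b$ is nondecreasing.

Rows and columns are numbered from~$0$. The coefficient of $z^p$ in a series $f$ is written~$f_p$, and $[t^j]H$ is the
coefficient of $t^j$ in~$H$.

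\section{Online multiplication and missing coefficients}\label{sec:online}

Let $\mathcal S$ be a ring with unit, not necessarily commutative. Let $f,g\in\mathcal S[[z]]$ satisfy $f_0=g_0=1$, and let
$h=fg$. For $p\ge1$ we have
\begin{equation}\label{eq:rec}
h_p=f_p+g_p+c_p,\qquad\text{where}\quad c_p=\sum_{0<i<p}f_i\,g_{p-i}.
\end{equation}
The sum $c_p$ involves only indices below~$p$. Once these have been treated, any two of $f_p,g_p,h_p$ give the third
by additions and subtractions.

\begin{lemma}\label{lem:online}
Let $\ell\ge2$. Assume that, for each $0<p<\ell$, two of $f_p,g_p,h_p$ are given, according to a pattern fixed in
advance. Then~\eqref{eq:rec} can be solved for $p=1,\ldots,\ell-1$, giving $f$ and $g$ modulo $z^\ell$, by a straight-line
program with $O(\M(\ell)\log\ell)$ operations in~$\mathcal S$.
\end{lemma}
\begin{proof}
We have to make $c_p$ available at step~$p$, and we use the standard tiling of~\cite{FiSt74,Hoe02}.
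For a power of two~$b$, a {\em tile of side $b$} is a set of pairs of integers
\[
[ab,(a+1)b)\times[a'b,(a'+1)b),\qquad a,a'\in\mathbb Z,\quad\min(a,a')=1 .
\]
The tiles of side $b$ partition the pairs $(i,i')$ with $b\le\min(i,i')<2b$. Hence each pair of positive integers
lies in exactly one tile.

Put $q=(a+a')b$. Every pair $(i,i')$ in the tile above satisfies $\max(i,i')<q\le i+i'$. When step~$q$ begins, the
factors of its terms $f_ig_{i'}$ are thus known, and none of the sums $c_{i+i'}$ has been used yet. At that moment we
compute the contribution of the tile, which is one product of two polynomials of degree less than~$b$, and add it to
accumulators for $c_q,\ldots,c_{q+2b-2}$. Each $c_p$ is then complete when it is used.

Only the tiles with $q<\ell$ are needed. They have side $b<\ell$, and at most $2\ell/b$ of them have side~$b$.
Each of the $O(\log\ell)$ values of $b$ therefore accounts for $O(\ell\,\M(b)/b)=O(\M(\ell))$ operations.
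\end{proof}

\section{Homotopy, projections and denominators}\label{sec:homotopy}

Let $n$ be a power of two and let $e_0,\ldots,e_{n-1}$ be the unit column vectors. Define $N$ by $Ne_i=e_{i+1}$ for
$i<n-1$ and $Ne_{n-1}=0$, and set $L=N+tA$. At level~$m$, with $d=n/m$, we use~\eqref{eq:G} with
\[
X=X_m=[\,e_{d-1},\,e_{2d-1},\,\ldots,\,e_{n-1}\,],\qquad Y=Y_m=[\,e_0,\,e_d,\,\ldots,\,e_{n-d}\,].
\]

\begin{lemma}\label{lem:proj}
At every level, $\deg_tH_k\le k$ for all~$k$, and $G\equiv z^{d-1}I$ modulo $(t,z^d)$.
If $m>1$, then $H^{(m/2)}_k$ is the submatrix of $H^{(m)}_k$ on the odd rows and the even columns.
\end{lemma}
\begin{proof}
The degree bound holds because $\deg_tL\le1$. For $k<d$, entry $(a,b)$ of $H_k$ at $t=0$ is
$e_{ad+d-1}^\Tr e_{bd+k}$. This is $1$ if $k=d-1$ and $a=b$, and $0$ otherwise.
Finally, $X_{m/2}$ consists of the odd columns of~$X_m$, and $Y_{m/2}$ of the even columns of~$Y_m$.
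\end{proof}

\begin{lemma}\label{lem:denom}
Every level has a denominator. At level $m=1$, the polynomial $\det(I-zL)$ is a denominator.
\end{lemma}
\begin{proof}
At $t=0$, the square matrix $[\,Y,\,LY,\,\ldots,\,L^{d-1}Y\,]$ has the columns $e_{bd+k}$ with $0\le b<m$ and
$0\le k<d$, so it is a permutation matrix. It is therefore invertible over $\R[[t]]$, and there are
$Q_1,\ldots,Q_d\in\R[[t]]^{m\times m}$ with
\[
L^dY+L^{d-1}YQ_1+\cdots+YQ_d=0 .
\]
For $k\ge d$, multiplying on the left by $X^\Tr L^{k-d}$ gives $H_k+H_{k-1}Q_1+\cdots+H_{k-d}Q_d=0$, which
is~\eqref{eq:denom}.

For $m=1$ we have $d=n$. As a polynomial in~$z$, $\det(I-zL)$ has constant term~$1$ and degree at most~$n$, and
$G\det(I-zL)=X^\Tr\adj(I-zL)\,Y$ has degree less than~$n$.
\end{proof}

\section{Doubling the sequence at level $m$}\label{sec:transition}

Fix a level $m\ge1$ and $d=n/m$. We write each integer $p\ge1$, in a unique way, as
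\begin{equation}\label{eq:p}
p=4dj+r,\qquad j\ge0,\quad -d<r\le3d .
\end{equation}

\begin{algo}{\em Doubling} (Algorithm~\ref{alg:charpoly}, Step 2(a))\label{alg:transition}\\
{\em Input:} $H_0,\ldots,H_{2d-1}$\\
{\em Output:} $H_{2d},\ldots,H_{4d-1}$, and a denominator $Q$ modulo $t^{4d}$
\begin{enumerate}
\item For $p=1,\ldots,16d^2-1$, with $j,r$ as in~\eqref{eq:p} and $c_p=\sum_{0<i<p}f_ig_{p-i}$:
\hfill{\em $\triangleright$ Lemma~\ref{lem:online}}
\[
\begin{array}{lll}
\text{if } -d<r\le0: & f_p\leftarrow[t^j]H_{r+d-1},\quad & g_p\leftarrow0\\[2pt]
\text{if } 0<r\le d: & f_p\leftarrow[t^j]H_{r+d-1}, & g_p\leftarrow-f_p-c_p\\[2pt]
\text{if } d<r\le3d:\quad & f_p\leftarrow-c_p, & g_p\leftarrow0
\end{array}
\]
\item Return $H_{r+d-1}=\sum_{j<4d}f_{4dj+r}\,t^j$ for $d<r\le3d$, and $Q_r=\sum_{j<4d}g_{4dj+r}\,t^j$ for $0<r\le d$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:transition}
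Let $Q$ be any denominator at level~$m$. Algorithm~\ref{alg:transition} returns the exact terms
$H_{2d},\ldots,H_{4d-1}$ and $Q\bmod t^{4d}$, at cost $O(m^\omega\M(16d^2)\log(16d^2))$.
\end{lemma}
\begin{proof}
Let $\bar G=\sum_{k<4d}H_kz^k$. Substituting $z^{4d}$ for~$t$, we define
\[
f=z^{1-d}\,\bar G\big|_{t=z^{4d}},\qquad g=Q\big|_{t=z^{4d}},\qquad h=fg=z^{1-d}\,(\bar GQ)\big|_{t=z^{4d}} .
\]
Since $G\equiv z^{d-1}I$ modulo $(t,z^d)$ by Lemma~\ref{lem:proj}, $f$ is a power series in~$z$ with $f_0=I$. We also
have $g_0=I$. Let us determine the coefficients of index $p=4dj+r\ge1$.
\begin{itemize}
\item The monomial $t^jz^k$ of $\bar G$ goes to the exponent $4dj+(k-d+1)$, and $-d<k-d+1\le3d$.
Hence $f_p=[t^j]H_{r+d-1}$. This is part of the input when $r\le d$.
\item In the same way, $g_p=[t^j]Q_r$ if $0<r\le d$, and $g_p=0$ otherwise.
\item The product $\bar GQ$ has degree less than $5d$ in~$z$ and agrees with $GQ$ modulo $z^{4d}$.
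By~\eqref{eq:denom}, it only involves powers $z^k$ with $0\le k<d$ or $4d\le k<5d$. In both ranges, $k-d+1$ is
congruent modulo $4d$ to an integer in $(-d,0]$. Hence $h_p=0$ when $r>0$.
\end{itemize}
Two of the three coefficients are thus known for every~$p$:
\[
\begin{array}{c|ccc}
 & f_p & g_p & h_p\\ \hline
-d<r\le0 & \text{input} & 0 & ?\\
0<r\le d & \text{input} & ? & 0\\
d<r\le3d & ? & 0 & 0
\end{array}
\]
Step~1 is~\eqref{eq:rec} for this pattern, so it computes $f$ and $g$ modulo $z^{16d^2}$. Its cost is given by
Lemma~\ref{lem:online} with $\mathcal S=\R^{m\times m}$ and $\ell=16d^2$.

All indices~\eqref{eq:p} with $j<4d$ are below $16d^2$. Step~2 therefore returns $H_{2d},\ldots,H_{4d-1}$ and~$Q$
modulo~$t^{4d}$. These terms $H_k$ have degree less than $4d$ in~$t$ by Lemma~\ref{lem:proj}, so they are exact.
\end{proof}

\section{Characteristic polynomial and determinant}\label{sec:main}

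\begin{theorem}\label{thm:main}
Let $\R$ be a commutative ring with unit, over which $n\times n$ matrices can be multiplied by straight-line programs
with $O(n^\omega)$ ring operations. If $\omega>2$, then the characteristic polynomial of $A\in\R^{n\times n}$, and hence its
determinant, can be computed by a straight-line program with $O(n^\omega)$ additions, subtractions and multiplications
in~$\R$. If $\omega=2$, the same holds with $O(n^2\log^3n\log\log n)$ operations.
\end{theorem}
\begin{proof}
The coefficients of $\det(\lambda I-A)$ are those of $\det(I-sA)$ in reverse order. The latter polynomial does not change
when $A$ is bordered with zero rows and columns. We may thus assume that $n$ is a power of two, and run
Algorithm~\ref{alg:charpoly}.

Since $X_n=Y_n=I$, Step~1 provides the first two terms at level~$n$. Suppose that the first $2d$ terms at level~$m$ are
known. Lemmas~\ref{lem:denom} and~\ref{lem:transition} give the first $4d$ terms. If $m>1$, Lemma~\ref{lem:proj} then gives
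the first $4d$ terms at level~$m/2$, which are the input of that level.

At level~$1$, we apply Lemma~\ref{lem:transition} to the denominator $\det(I-zL)$ of Lemma~\ref{lem:denom}. This polynomial
has degree at most $n<4n$ in~$t$, so the last $Q$ is exactly $\det(I-zN-tzA)$. It is obtained from $\det(I-zN-sA)$ by
setting $s=tz$, which sends $z^is^k$ to $t^kz^{i+k}$. The coefficient $a_k$ of $t^kz^k$ in~$Q$ is therefore the coefficient
of $s^k$ in $\det(I-sA)$, and the output is correct.

The algorithm neither divides nor tests ring elements. By Lemma~\ref{lem:transition}, the level with $d=2^i$ costs
$O\bigl((n/2^i)^\omega\,4^i(i+1)^2\log(i+2)\bigr)$, for a total of
\[
O\Bigl(n^\omega\sum_{i=0}^{\log n}\frac{(i+1)^2\log(i+2)}{2^{(\omega-2)i}}\Bigr).
\]
The sum is $O(1)$ if $\omega>2$, and $O(\log^3n\log\log n)$ if $\omega=2$.
\end{proof}

As an illustration, take $A=\bigl(\begin{smallmatrix}\alpha&\beta\\ \gamma&\delta\end{smallmatrix}\bigr)$, with trace
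$\tau=\alpha+\delta$. At the last level $d=2$ and $t=z^8$, and the input gives the coefficients of
\[
f=1+\gamma z^8+\tau z^9+\beta z^{10}+\gamma\tau z^{17}+(\tau^2-\alpha\delta+2\beta\gamma)z^{18}+\cdots
\]
shown here. The recurrence yields $g_9=-\tau$, $g_{10}=-\beta$, and
$g_{18}=-f_{18}-f_8g_{10}-f_9g_9=\alpha\delta-\beta\gamma$. The coefficients $a_1=g_9$ and $a_2=g_{18}$ are those of the
characteristic polynomial.

\end{document}
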